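# A Short Proof of Generic Uniqueness for the Two-Step Optimal Learning Rate under μP

Claude

*Autonomous unpublished manuscript*

*Four Moments and One Trinomial*

## Abstract

A deep linear μP network with two trained matrices has, after two gradient steps, an infinite-width loss of degree ten in the learning rate. Feng proved that for generic positive-definite data this polynomial has nine distinct critical values, and hence a unique global minimizer. His proof rests on a resultant and a discriminant evaluated modulo 1,000,003. We prove the same theorem without that computation. Up to an additive constant, the loss depends on four moments of the data, which can be treated as free parameters. One choice of them gives the trinomial $24z^2-64z^5+36z^8$, whose seven critical values are distinct by symmetry. Two small perturbations supply the other two. The argument also covers datasets with fewer features than samples.

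## 1 Introduction

Under the maximal-update parametrization (μP), a learning rate tuned at small width is often close to optimal at large width [8]. For deep linear networks, Hayou [2] proves convergence of the optimal learning rate, provided that the limiting loss has only one global minimizer. Feng [1] examines this hypothesis for two trained matrices and two gradient steps. He shows that it can fail, and his main theorem [1, Theorem 5.2] shows that it holds generically.

That theorem asserts more than uniqueness. It says that a polynomial $\Delta_m$ in the data, which detects coincidences among all the complex critical values of the loss, is not identically zero. This nonvanishing is the difficult step. In [1] it is certified on one dataset. The loss is expanded, a resultant equal to a $19\times19$ determinant with polynomial entries is computed modulo 1,000,003, and the discriminant of the result is found to be nonzero. A reader can check this certificate only by repeating the arithmetic.

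We ask whether the nonvanishing can be read off from the form of the loss.

**Main contributions.**

1. We prove the generic uniqueness theorem in full, including the assertion about $\Delta_m$, without evaluating a resultant or a discriminant (Theorem 5.3). The certificate is replaced by three short lemmas and the inequality $24-64+36<0$.
2. We rederive the limiting loss from a product of two block matrices and a fourth-moment bound (Proposition 4.1). The proof therefore uses neither the results of [1] nor the Tensor Programs Master Theorem.
3. We note that generic uniqueness holds in every input dimension $d\ge2$ (Corollary 6.1). This includes the regime $d<m$, which [1] leaves open.

## 2 Related work and positioning

**Learning-rate transfer in linear networks.** The parametrization is due to Yang and Hu [7], and the model is that of Hayou [2]. With one trained matrix, Sakai and Imaizumi [4] obtain a unique limiting optimizer whenever the limiting loss is nonconstant. Pang et al. [3] use exact two-step formulas to compare layerwise learning rates. Neither paper treats the discriminant studied here.

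**The earlier proof.** To our knowledge, [1] contains the only previous proof of the theorem. We keep its framework: the compressed recursion, the formula for the limit, the padding of a two-sample dataset by zero labels, and the passage from $\Delta_m\not\equiv0$ to generic uniqueness. These ideas are Feng's, and they are reproved below. The new part is the proof that $\Delta_m\not\equiv0$.

**Morse polynomials.** Polynomials with distinct critical values are generic among all polynomials of a given degree, but this says nothing about a prescribed four-parameter family. We handle the family with three classical devices. Separating critical values by roots of unity is the usual argument for $z^k-z$; see Serre [5, §4.4] for background. Separating them by order of magnitude is the Newton-polygon method, whose application to Morse polynomials is developed much further by Voorhaar [6]. The Jacobian in Lemma 4.2 is a confluent Vandermonde matrix, familiar from Prony's method. We prove the special cases we need.

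## 3 Problem setup

Let $X\in\mathbb R^{m\times d}$ have rows $x_1^\top,\dots,x_m^\top$, let $y\in\mathbb R^m$, and put $K=XX^\top/d$. The width-$n$ network and its loss are

$$f_n(x)=V^\top W_2W_1W_0x,\qquad \mathcal L_n=\frac1{2m}\sum_{i=1}^m\big(f_n(x_i)-y_i\big)^2 .$$

The entries of $W_0\in\mathbb R^{n\times d}$, of $W_1,W_2\in\mathbb R^{n\times n}$, and of $V\in\mathbb R^n$ start as independent centered Gaussians with variances $d^{-1}$, $n^{-1}$, and $n^{-2}$, respectively. Only $W_1$ and $W_2$ are trained, by simultaneous gradient descent with learning rate $\eta$. The loss after two steps is denoted by $\mathcal L_n^{(2)}(\eta)$.

Throughout,

$$z=\eta/m,\qquad \mu(K,y)=(\mu_1,\mu_2,\mu_3,\mu_4),\qquad \mu_k=y^\top K^ky .$$

The parameter space $\mathcal P_m$ consists of the pairs $(K,y)$ with $K$ symmetric positive definite and $y\ne0$. It is open in the vector space of pairs with $K$ symmetric.

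## 4 Exact two-step learning-rate landscape

### 4.1 The limit in terms of four moments

For an arbitrary vector $\mu\in\mathbb R^4$, define

$$A=4z+4\mu_1z^3-6\mu_2z^4,\qquad B=-4z^2-6\mu_1z^4+8\mu_2z^5, \tag{1}$$

$$F_\mu=\big[-2\mu_1A+\mu_2(A^2-2B)\big]+2\mu_3AB+\mu_4B^2. \tag{2}$$

**Proposition 4.1** (Limiting loss; cf. [1, Theorem 4.2])**.** *For every dataset, $\mathcal L_n^{(2)}$ is a polynomial in $\eta$ of degree bounded independently of $n$. Almost surely, its coefficients converge to those of the polynomial $\mathcal L_\infty^{(2)}$ given, with $\mu=\mu(K,y)$, by*

$$P_{K,y}(z):=\mathcal L_\infty^{(2)}(mz)=\frac{\|-y+AKy+BK^2y\|^2}{2m}=\frac{\|y\|^2+F_\mu(z)}{2m}. \tag{3}$$

*Proof sketch.* Each gradient step acts by congruence on an $(m+1)\times(m+1)$ Gram matrix, whose initial value tends to $\operatorname{diag}(K,1)$. See Appendix A.1. □

The useful feature of (2) is that $A$ and $B$ do not involve $\mu_3$ or $\mu_4$. When $\mu_2\neq0$, the bracket has degree eight, $AB$ has degree nine, and $B^2$ has degree ten. Switching on $\mu_3$ and then $\mu_4$ therefore raises the degree one step at a time.

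### 4.2 The moments are free parameters

**Lemma 4.2** (Attainable moments)**.** *Fix $m\ge2$. As $\lambda_1,\lambda_2,w_1,w_2$ range over the positive reals, the moment vectors of the pairs*

$$K=\operatorname{diag}(\lambda_1,\lambda_2,1,\dots,1),\qquad y=(\sqrt{w_1},\sqrt{w_2},0,\dots,0)^\top \tag{4}$$

*cover a nonempty open subset of $\mathbb R^4$.*

*Proof sketch.* If $\lambda_1\ne\lambda_2$, a singular Jacobian would produce a nonzero polynomial of degree at most four with five zeros. See Appendix A.2. □

A polynomial identity in $\mu$ that holds for all datasets thus holds on all of $\mathbb R^4$. To refute such an identity we may use any $\mu$, even one that no dataset attains.

## 5 Generic uniqueness

### 5.1 Critical-value discriminant

A polynomial $\varphi$ of degree $k\ge2$ has at most $k-1$ critical values, that is, values at complex zeros of $\varphi'$. Call $\varphi$ *Morse* if it has $k-1$ distinct ones. In that case the zeros of $\varphi'$ are simple and $\varphi$ takes different values at them. Adding a constant or multiplying by a nonzero constant preserves this property.

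For $\varphi$ of degree ten, put

$$D(\varphi)=\operatorname{disc}_u\operatorname{Res}_z\big(\varphi'(z),\,u-\varphi(z)\big).$$

This is a polynomial in the eleven coefficients of $\varphi$, and we use the same polynomial to define $D$ when the degree drops. If $\varphi$ has degree ten, leading coefficient $c$, and critical points $\zeta_1,\dots,\zeta_9$ listed with multiplicity, the resultant equals $(10c)^{10}\prod_i(u-\varphi(\zeta_i))$. Hence

$$\text{for }\deg\varphi=10,\qquad D(\varphi)\ne0\iff\varphi\text{ is Morse}. \tag{5}$$

The discriminant of [1] is $\Delta_m(K,y)=D(P_{K,y})$. By (3), it is a polynomial in the entries of $K$ and $y$.

### 5.2 From seven critical values to nine

At $\mu=(0,1,0,0)$ we have $A=4z-6z^4$ and $B=-4z^2+8z^5$, so $F_\mu$ is the trinomial

$$T(z)=A^2-2B=24z^2-64z^5+36z^8. \tag{6}$$

**Lemma 5.1** (The symmetric case)**.** *The polynomial $T$ is Morse.*

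*Proof sketch.* Since $T(1)<0$, it has both a positive and a negative critical value. Rotation by cube roots of unity turns these into six, and $0$ is the seventh. See Appendix A.3. □

**Lemma 5.2** (Raising the degree)**.** *If $\varphi$ is Morse of degree $k$ and $\psi$ has degree $k+1$, then $\varphi+\varepsilon\psi$ is Morse of degree $k+1$ for all sufficiently small $\varepsilon\ne0$.*

*Proof sketch.* The old critical values move only slightly, and the new one has size of order $|\varepsilon|^{-k}$. See Appendix A.4. □

### 5.3 Generic uniqueness theorem

**Theorem 5.3** (Generic uniqueness; [1, Theorem 5.2])**.** *Let $m\geq2$. Then*

$$\mathcal U_m=\{(K,y)\in\mathcal P_m:\Delta_m(K,y)\ne0\}$$

*is a nonempty Zariski-open subset of $\mathcal P_m$. It is open and dense in the Euclidean topology, and its complement in $\mathcal P_m$ is Lebesgue null. For each $(K,y)\in\mathcal U_m$, the loss $\mathcal L_\infty^{(2)}$ has exactly one global minimizer on $[0,\infty)$.*

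*Proof sketch.* Two applications of Lemma 5.2, starting from $T$, give a Morse polynomial $F_{(0,1,s,t)}$ of degree ten. Lemma 4.2 then gives a dataset with $\Delta_m\ne0$. See Appendix A.5. □

## 6 Consequences for singular Gram matrices

**Corollary 6.1** (Every input dimension $d\geq 2$)**.** *Let $m,d\ge2$. For all $(X,y)$ outside a proper algebraic subset of $\mathbb R^{m\times d}\times\mathbb R^m$, the limiting loss has exactly one global minimizer on $[0,\infty)$.*

*Proof.* Appendix A.5 produces a pair of the form (4) with $\Delta_m\ne0$. Replacing the trailing ones of $K$ by zeros does not change (3). The new matrix is $XX^\top/d$, where the only nonzero entries of $X$ are $X_{ii}=\sqrt{d\lambda_i}$ for $i=1,2$. Thus $\mu_1\Delta_m$ is a nonzero polynomial in $(X,y)$. Off its zero set we have $Ky\ne0$ and $\Delta_m\ne0$, so the last paragraph of Appendix A.5 applies. □

The restriction on $m$ and $d$ is necessary: if $K$ has rank one and $Ky\neq0$, there are exactly three global minimizers [1, Theorem 6.1].

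## 7 Discussion and limitations

The proof gains its simplicity by leaving the set of datasets. For actual data, $\mu_1=0$ forces $Ky=0$ and hence $\mu_2=0$, so the symmetric point $(0,1,0,0)$ cannot be found by searching through examples. Lemma 4.2 allows us to use it anyway.

**Limitations.** The argument does not name a particular point of $\mathcal U_m$, whereas the computation in [1] does. It gives no lower bound on the gaps between critical values. Like the original theorem, it concerns two trained matrices and two steps.

**Future directions.** Lemma 5.2 holds in every degree. It would be useful to know whether deeper networks or longer training also give losses that can be built, one degree at a time, from a symmetric polynomial.

## A Proofs of the main results

Appendix A.1 derives the known formula (3) from the network. Appendices A.2–A.5 prove the theorem from that formula.

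### A.1 Proof of Proposition 4.1

**Recursion.** Put $U=W_0X^\top$, $v=nV$, $K_n=U^\top U/n$, and $\nu_n=\|v\|^2/n$. After $s$ steps, let

$$H_s=W_1^{(s)}U,\qquad q_s=(W_2^{(s)})^\top v,\qquad G_s=\tfrac1n[H_s,q_s]^\top[H_s,q_s].$$

The output vector $H_s^\top q_s/n$ is the upper-right $m\times1$ block of $G_s$. Let $r_s$ be this vector minus $y$. The gradients with respect to $W_1$ and $W_2$ are $q_s(Ur_s)^\top/(mn)$ and $v(H_sr_s)^\top/(mn)$. Hence $[H_{s+1},q_{s+1}]=[H_s,q_s]M_s$ and

$$G_{s+1}=M_s^\top G_sM_s,\qquad M_s=\begin{pmatrix}I&-z\nu_nr_s\\-zr_s^\top K_n&1\end{pmatrix}. \tag{7}$$

So $\mathcal L_n^{(2)}$ is a polynomial in $z$, $y$, $K_n$, $\nu_n$, and $G_0$ that does not depend on $n$. It suffices to find the limits of the last three and substitute them.

**Initialization.** If $\xi_1,\dots,\xi_n$ are independent $N(0,S)$ vectors in $\mathbb R^{m+1}$, then in Frobenius norm

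$$\mathbb E\Big\|\frac1n\sum_i(\xi_i\xi_i^\top-S)\Big\|^4\le C_m\|S\|^4n^{-2}. \tag{8}$$

Indeed, when the fourth power of an entry is expanded, only $O(n^2)$ terms have nonzero mean.

Let $\Sigma=\operatorname{diag}(K,1)$ and $\Sigma_n=\operatorname{diag}(K_n,\nu_n)$. The rows of $[U,v]$ are independent $N(0,\Sigma)$ vectors, so (8) gives $\mathbb E\|\Sigma_n-\Sigma\|^4=O(n^{-2})$. Given $(U,v)$, the rows of $[H_0,q_0]$ are independent $N(0,\Sigma_n)$ vectors, so (8) also gives $\mathbb E\|G_0-\Sigma_n\|^4=O(n^{-2})$. Both bounds are summable. Therefore $\Sigma_n\to\Sigma$ and $G_0\to\Sigma$ almost surely.

**Substitution.** In the limit, $r_0=-y$, and (7) gives $r:=r_1=2zKy-y$. Then

$$M_0M_1=\begin{pmatrix}I-z^2yr^\top K&z(y-r)\\ z(y-r)^\top K&1-z^2y^\top Kr\end{pmatrix}.$$

The output after two steps is the upper-right block of $(M_0M_1)^\top\Sigma M_0M_1$, namely

$$\big(2z-z^3y^\top Kr\big)K(y-r)-z^3\big(y^\top K(y-r)\big)Kr.$$

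Inserting $r=2zKy-y$ turns this into

$$2\big(2z+\mu_1z^3-2\mu_2z^4\big)(Ky-zK^2y)-2z^3(\mu_1-\mu_2z)(2zK^2y-Ky)=AKy+BK^2y .$$

Subtracting $y$ and expanding the squared norm gives (3). □

### A.2 Proof of Lemma 4.2

For the pairs (4), $\mu_k=w_1\lambda_1^k+w_2\lambda_2^k$. Fix positive parameters with $\lambda_1\ne\lambda_2$, and suppose that $\sum_{k=1}^4c_k\nabla\mu_k=0$ there. Put $h(\lambda)=\sum_{k=1}^4c_k\lambda^k$. The $w_i$-components of the relation give $h(\lambda_i)=0$, and the $\lambda_i$-components give $w_ih'(\lambda_i)=0$. Since also $h(0)=0$, the polynomial $h$ has five zeros counted with multiplicity, so $h=0$. The Jacobian is therefore invertible, and the inverse function theorem gives the claim. □

### A.3 Proof of Lemma 5.1

We have $T(0)=0$, $T(z)>0$ for small $z>0$, $T(1)=-4$, and $T(z)\to+\infty$ as $z\to+\infty$. So the maximum $a$ of $T$ on $[0,1]$ is positive, and its minimum $b$ on $[0,\infty)$ is negative. Both are attained at interior points, so both are critical values.

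Let $\omega=e^{2\pi i/3}$. By (6), $T(\omega z)=\omega^2T(z)$, so the set of critical values is invariant under multiplication by $\omega^2$. As $T(0)=T'(0)=0$, this set contains

$$0,\qquad a,\ \omega a,\ \omega^2a,\qquad b,\ \omega b,\ \omega^2b .$$

These seven numbers are distinct because $a^3>0>b^3$. Since $T$ has degree eight, it is Morse. □

### A.4 Proof of Lemma 5.2

By the implicit function theorem, a simple complex zero of a polynomial moves continuously under a small change of the coefficients, including coefficients of higher degree. The zeros of $\varphi'$ are simple. Hence, as $\varepsilon\to0$, the polynomial $\varphi+\varepsilon\psi$ has $k-1$ critical values tending to the $k-1$ distinct critical values of $\varphi$.

To find one more, let $\alpha$ and $\beta$ be the leading coefficients of $\varphi$ and $\psi$. Coefficientwise,

$$g_\varepsilon(\tau):=\varepsilon^k(\varphi+\varepsilon\psi)(\tau/\varepsilon)\longrightarrow g_0(\tau)=\alpha\tau^k+\beta\tau^{k+1}.$$

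The point $\tau_0=-k\alpha/((k+1)\beta)$ is a simple zero of $g_0'$, and $g_0(\tau_0)=\alpha\tau_0^k/(k+1)\neq0$. So $g_\varepsilon$ has a critical value $g_0(\tau_0)+o(1)$, and $\varphi+\varepsilon\psi$ has the critical value $\varepsilon^{-k}(g_0(\tau_0)+o(1))$. Its modulus tends to infinity. For small $\varepsilon\ne0$ we have therefore found $k$ distinct critical values. □

### A.5 Proof of Theorem 5.3

**Nonvanishing.** Take $\mu_1=0$ and $\mu_2=1$ in (1). By (2) and (6),

$$F_{(0,1,s,t)}=T+2sAB+tB^2,$$

where $T$, $AB$, and $B^2$ have degrees eight, nine, and ten. By Lemmas 5.1 and 5.2, we can fix $s>0$ so that $T+2sAB$ is Morse. By Lemma 5.2 again, we can then fix $t>0$ so that $F_{(0,1,s,t)}$ is Morse of degree ten.

By (5), the polynomial $\mu\mapsto D(F_\mu)$ is not identically zero. It cannot vanish on the whole open set of Lemma 4.2, so $D(F_{\mu(K,y)})\ne0$ for some pair $(K,y)\in\mathcal P_m$ of the form (4). For this pair $\mu_2,\mu_4>0$, so $F_{\mu(K,y)}$ has degree ten and is Morse. By (3) the same holds for $P_{K,y}$. Hence $\Delta_m(K,y)\ne0$.

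**Genericity.** Thus $\mathcal U_m$ is nonempty, and it is Zariski open by definition. The zero set of a nonzero real polynomial is closed and Lebesgue null, so it has empty interior. Since $\mathcal P_m$ is open, $\mathcal U_m$ is open, dense, and of full measure in it.

**Uniqueness.** Suppose that $K\succeq0$, $Ky\ne0$, and $\Delta_m(K,y)\ne0$, as is the case throughout $\mathcal U_m$. All four moments are then positive. By (1) and (2), $F_\mu$ has degree ten, leading coefficient $64\mu_2^2\mu_4>0$, and derivative $F_\mu'(0)=-8\mu_1<0$. So $P_{K,y}$ attains its minimum on $[0,\infty)$, and every minimizer is positive and hence a critical point. By (5), $P_{K,y}$ takes different values at different critical points. There is therefore exactly one minimizer. □
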